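\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Linear deep equilibrium networks are Gaussian\\ by induction on the width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear deep equilibrium network (DEQ) returns the solution of $z^*=Wz^*+x$. Agarwala and Schoenholz showed that if the entries of $W$ are i.i.d.\ Gaussian with variance $V/N$, the coordinates of $z^*$ become Gaussian at large width $N$ for every $V<1$. Their proof passes through networks of finite depth and uses several results on the spectra of random matrices. We give a proof of about one page which adds one neuron at a time and follows a single scalar. It needs only rotational invariance and Markov's inequality. The same step shows that forward iteration converges, and gives the length variance without free probability.
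\end{abstract}

\section{Introduction}

The output of a deep equilibrium network (DEQ) is a fixed point of a single layer \citep{bai}. In the linear model, an input $x\in\mathbb{R}^N$ and a weight matrix $W$ determine the output through
\begin{equation}
z^*=Wz^*+x.
\label{eq:deq}
\end{equation}
Unrolling this equation gives the network $z_{t+1}=Wz_t+x$, whose layers all share the same weights. Limit theorems for wide networks describe $z_t$ at fixed depth $t$, so they do not apply directly to $z^*$.

\citet[Theorem A.2]{as} proved the limit theorem for $z^*$ itself. If the entries of $W$ are independent $\Normal(0,V/N)$ variables and $V<1$, then each $z_i^*$ is asymptotically Gaussian. This is the main limit theorem of their paper, and it is the result we reprove. (Their two theorems on non-linear DEQs are conditional on free independence, and we do not treat them.) Their proof obtains the law of $z_t$ from Tensor Programs \citep{yang}. To control $z^*-z_t$ it uses the location of the eigenvalues of $W$, the largest singular value of $W^t$, and the limit of $z^*\cdot z^*$. It then exchanges the limits of depth and width. The spectral results matter because $\|W\|\to2\sqrt V$, so the layer is not a contraction when $1/4<V<1$.

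Expansion in depth is also the route of \citet{gh}, who proved a central limit theorem for systems of the form \eqref{eq:deq} much earlier, and of \citet{gao}, who treat non-linear DEQs with $V<1/8$. Two works on Gaussian matrices are closer to our method. \citet{bbp} remove a row and a column from a complex Gaussian matrix, which is the standard cavity step. They compute the exact density of the resulting random variance in terms of incomplete gamma functions, and its asymptotics give a Gaussian limit for a diagonal entry of the resolvent. \citet{kv}, following \citet{trotter}, use rotations to obtain a recursion in the dimension for characteristic polynomials, which they study inside the spectrum. Our Lemma~\ref{lem:step} is the cavity step, and iterating it gives a form of their recursion.

Our contribution is the observation that this recursion contracts errors by a factor $V$, even when the layer does not contract. Its law therefore never has to be computed. We use this as follows:
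\begin{itemize}
\item We prove the Gaussian limit for all $V<1$ and all inputs, with no power series, spectral estimate or exchange of limits (Section~\ref{sec:fixed}).
\item We recover the convergence of forward iteration and the $(1-V)^{-4}$ growth of the length variance (Sections~\ref{sec:stab} and~\ref{sec:var}). The Gaussian limit does not depend on these supplements.
\end{itemize}

\section{Theory of linear DEQs}

\subsection{Distribution of the fixed point}
\label{sec:fixed}

Fix $0<V<1$ and put $\sigma^2=V/N$. For $1\le n\le N$, let $W_n$ be an $n\times n$ matrix of independent $\Normal(0,\sigma^2)$ entries, so that $W=W_N$. The entry variance is the same for every $n$. Define
\[
G_n=(I-W_n)^{-1},\qquad R_n=|G_ne_1|^2,\qquad R_0=1,
\]
where $|\cdot|$ is the Euclidean norm. The inverse exists almost surely, because $\det(I-W_n)$ is a non-zero polynomial in the entries. Thus $z^*=G_Nx$. We write $o_P(1)$ for a quantity which tends to zero in probability as $N\to\infty$.

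The idea is that a neuron acts as an input to the remaining neurons, and these form a smaller DEQ of the same kind. For $0\le n<N$, write
\begin{equation}
W_{n+1}=\begin{pmatrix}a&b^\T\\ c&W_n\end{pmatrix},\qquad y=G_nc,\qquad s=a+b\cdot y,
\label{eq:block}
\end{equation}
where $b$, $c$ and $y$ are empty if $n=0$.

\begin{lemma}
\label{lem:step}
We have $G_{n+1}e_1=(1,y)/(1-s)$. Moreover:
\begin{enumerate}
\item[(i)] the law of $y$ is rotationally invariant;
\item[(ii)] $|y|^2=|c|^2R$, where $R$ has the law of $R_n$;
\item[(iii)] $s=\sigma g\sqrt{1+|y|^2}$, where $g$ is a standard Gaussian independent of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying out gives $(I-W_{n+1})(1,y)=(1-s)e_1$. For a fixed orthogonal matrix $O$, the substitution $(W_n,c)\mapsto(OW_nO^\T,Oc)$ preserves the joint law and sends $y$ to $Oy$, which proves (i). By the same invariance, $|G_nu|^2$ has the law of $R_n$ for every unit vector $u$. Conditioning on $c$ and taking $u=c/|c|$ proves (ii); if $n=0$, take $R=1$. Given $(W_n,c)$, the variable $s$ is a centered Gaussian of variance $\sigma^2(1+|y|^2)$, which proves (iii).
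\end{proof}

Taking squared norms gives the exact recursion
\begin{equation}
R_{n+1}=\frac{1+|c|^2R}{\bigl(1-\sigma g\sqrt{1+|c|^2R}\bigr)^2},\qquad R\overset{d}{=}R_n.
\label{eq:rec}
\end{equation}
If $|c|^2$ and $\sigma g$ are replaced by their means $n\sigma^2$ and $0$, the right side becomes $1+n\sigma^2R$. This map has slope at most $V$, and its fixed point is
\[
m_n=\frac{1}{1-n\sigma^2}\le\frac1{1-V}.
\]
The next lemma shows that $R_n$ follows this slowly moving fixed point.

\begin{lemma}
\label{lem:track}
For $\epsilon>0$, let $p_n=\Prob(|R_n-m_n|>\epsilon)$. Then $\max_{0\le n\le N}p_n\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
As a function of $(|c|^2,\sigma g,R)$, the right side of \eqref{eq:rec} is uniformly continuous near the compact set $[0,V]\times\{0\}\times[0,\epsilon+\frac1{1-V}]$. So there is a $\delta>0$, depending only on $V$ and $\epsilon$, such that the conditions
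\begin{equation}
|R-m_n|\le\epsilon,\qquad \bigl||c|^2-n\sigma^2\bigr|\le\delta,\qquad|\sigma g|\le\delta
\label{eq:good}
\end{equation}
imply $|R_{n+1}-(1+n\sigma^2R)|\le(1-V)\epsilon/2$. Since $m_n=1+n\sigma^2m_n$ and $m_{n+1}-m_n=\sigma^2m_nm_{n+1}$, they also imply
\[
|R_{n+1}-m_{n+1}|\le\frac{(1-V)\epsilon}{2}+V\epsilon+\frac{\sigma^2}{(1-V)^2}\le\epsilon,
\]
once $N$ is large in terms of $V$ and $\epsilon$. Hence $p_{n+1}$ is at most the probability that \eqref{eq:good} fails. The fourth central moment of a $\chi_n^2$ variable is $12n(n+4)$, so Markov's inequality gives
\[
p_{n+1}\le p_n+\frac{12n(n+4)\sigma^8+3\sigma^4}{\delta^4}\le p_n+\frac{63}{\delta^4N^2}.
\]
As $p_0=0$, we obtain $p_n\le63/(\delta^4N)$ for all $n\le N$.
\end{proof}

Adding the last neuron now gives the theorem.

\begin{theorem}
\label{thm:main}
Let $W$ have independent $\Normal(0,V/N)$ entries, with $0<V<1$. For each $N$, let $x\neq0$ and $w$ be deterministic vectors in $\mathbb{R}^N$, with $|w|=1$. Then, as $N\to\infty$,
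\begin{equation}
\frac{w\cdot(z^*-x)}{\sqrt{x\cdot x/N}}\xrightarrow{\ d\ }\Normal\Bigl(0,\frac{V}{1-V}\Bigr),
\qquad
\frac{z^*\cdot z^*}{x\cdot x}\xrightarrow{\ \Prob\ }\frac1{1-V}.
\label{eq:main}
\end{equation}
In particular, each $z_i^*$ is asymptotically Gaussian with mean $x_i$ and variance $\frac{V}{1-V}\frac{x\cdot x}{N}$.
\end{theorem}

\begin{proof}
After scaling $x$ and rotating $x$ and $w$ together, we may assume $x=e_1$. The second limit is then Lemma~\ref{lem:track} with $n=N$.

For the first limit, put $\tau^2=V/(1-V)$ and apply both lemmas with $n=N-1$. In probability, $|c|^2\to V$ and $R\to1/(1-V)$, so $|y|\to\tau$ and $s\to0$. Let $h$ be $y/|y|$ multiplied by an independent $\chi_{N-1}$ variable. By (i) and (iii), $(g,h)$ is a standard Gaussian vector in $\mathbb{R}^N$. We have
\[
\sqrt N\,(z^*-e_1)=\frac{\sqrt N\,(s,y)}{1-s}=(\alpha g,\beta h),
\qquad
\alpha=\frac{\sqrt{V(1+|y|^2)}}{1-s},\quad
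\beta=\frac{\sqrt N}{|h|}\,\frac{|y|}{1-s}.
\]
Both $\alpha$ and $\beta$ tend to $\tau$ in probability, because $V(1+\tau^2)=\tau^2$ and $|h|^2/N\to1$. Write $w=(w_1,w')$. The variables $w_1g$ and $w'\cdot h$ have second moments at most one, so
\[
\sqrt N\,w\cdot(z^*-e_1)=\tau\,(w_1g+w'\cdot h)+o_P(1).
\]
The variable in parentheses is a standard Gaussian for every $N$.
\end{proof}

If $x_i\to\mu$ and $x\cdot x/N\to\nu$, the choice $w=e_i$ gives $z_i^*\to\Normal(\mu,\nu V/(1-V))$ in distribution. The cases $x=0$ and $V=0$ are trivial, since then $z^*=x$. This is Theorem A.2 of \citet{as}, with the mean and variance given in their Section 2.1.1.

The second moment of the approximating Gaussian is $x_i^2+\frac{V}{1-V}\frac{x\cdot x}{N}$. The value $\frac1{1-V}\frac{x\cdot x}{N}$ printed in their appendix is the average of this over $i$, and corresponds to the second limit in \eqref{eq:main}. These are moments of the limiting law. At finite $N$ we have $\E|z^*|=\infty$, because by (iii) the variable $1-s$ has positive density at zero.

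Pairs of inputs need no further work. Suppose that $x\cdot x/N$, $x'\cdot x'/N$ and $x\cdot x'/N$ converge. Since $z^*$ is linear in the input, we may apply the theorem to each linear combination of $x$ and $x'$. By the Cram\'er--Wold device, $z_i^*(x)-x_i$ and $z_i^*(x')-x_i'$ have a joint Gaussian limit with covariance $\frac{V}{1-V}\lim\frac{x\cdot x'}{N}$.

\subsection{Stability of the fixed point}
\label{sec:stab}

The proof above never uses the iterates $z_t$. Their convergence is known from the spectral radius bound of \citet{geman}. It also follows from a one-sided version of our induction (Appendix~\ref{app:stab}).

\begin{proposition}
\label{prop:stab}
Let $n=N$ or $n=N-1$. There is a constant $L$, depending only on $V$, such that with probability tending to one, $I-\zeta W_n$ is invertible and $\|(I-\zeta W_n)^{-1}\|\le L$ for all complex $\zeta$ with $|\zeta|\le1$.
\end{proposition}

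On this event for $n=N$, every eigenvalue of $W$ has modulus less than one, so $z_t\to z^*$ from every starting point. Theorem~\ref{thm:main} therefore also describes the output of forward iteration.

\subsection{Variability of the output length}
\label{sec:var}

\citet{as} compare matrix families through the fluctuations of $z^*\cdot z^*$ over a standard Gaussian input. For fixed $W$, the variance formula for a Gaussian quadratic form gives
\[
\frac1N\Var_x[z^*\cdot z^*]=2T_N,\qquad\text{where}\quad T_n=\frac1N\Tr\bigl[(G_n^\T G_n)^2\bigr].
\]
For i.i.d.\ weights they evaluate the limit by operator-valued free probability, reducing nine equations to a cubic. Adding one neuron gives the linear equation
\begin{equation}
T_N=VT_N+(1-V)^{-3}+o_P(1),
\label{eq:T}
\end{equation}
which we prove in Appendix~\ref{app:var}. Solving it gives the following.

\begin{proposition}
\label{prop:var}
For i.i.d.\ Gaussian weights with $0<V<1$, we have $T_N\to(1-V)^{-4}$ in probability.
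\end{proposition}

The limit equals their expression $\frac{V^2}{(1-V)^4}+\frac{2V}{(1-V)^3}+\frac1{(1-V)^2}$. We state it in probability because $\E T_N$ is infinite. Their other two families consist of normal matrices, so the corresponding limits are one-dimensional integrals (Appendix~\ref{app:normal}). These equal $(1+V)(1-V)^{-3}$ for orthogonal weights and $(1-4V)^{-5/2}$ for the Gaussian orthogonal ensemble (GOE). This recovers the three divergence exponents $4$, $3$ and $5/2$.

\section{Conclusions}

\subsection{Depth and width}

Adding a layer to a wide linear DEQ can multiply an error by $2\sqrt V$. An argument in the depth therefore needs information about high powers of $W$ to reach $V=1$. Adding a neuron multiplies the error in the squared output length by at most $V$, up to small noise. The condition $V<1$ is then exactly the condition that a scalar map contracts.

\subsection{Further questions}

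The proof uses Gaussian weights and the linearity of the layer, both of which are hypotheses of the original theorem. An elementwise non-linearity destroys the rotational symmetry behind Lemma~\ref{lem:step}. We do not know whether a comparably short induction reaches the stability threshold of a non-linear DEQ.

\appendix

\section{Stability calculations}
\label{app:stab}

We prove Proposition~\ref{prop:stab} in three steps. In the first two, $\zeta$ is a fixed complex number with $|\zeta|\le1$.

\subsection{A single input}

Put $G_n(\zeta)=(I-\zeta W_n)^{-1}$, $R_n(\zeta)=|G_n(\zeta)e_1|^2$ and $R_0(\zeta)=1$. With $y=\zeta G_n(\zeta)c$ and $s=\zeta(a+b^\T y)$, the proof of Lemma~\ref{lem:step} gives
\[
R_{n+1}(\zeta)=\frac{1+|y|^2}{|1-s|^2},\qquad|y|^2=|\zeta|^2|c|^2R,\qquad R\overset d=R_n(\zeta).
\]
Choose $V'\in(V,1)$, then $K>1/(1-V')$, and then $\delta\in(0,1)$ with $1+V'K\le(1-\delta)^2K$.

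Suppose that $R\le K$ and $|c|^2\le V'$. Then $1+|y|^2\le(1-\delta)^2K$, so $R_{n+1}(\zeta)\le K$ unless $|s|>\delta$. Given such a pair $(W_n,c)$, the real and imaginary parts of $s$ are centered Gaussians of variance at most $K/N$. Thus $|s|>\delta$ has conditional probability at most $4e^{-\delta^2N/(4K)}$.

By the Chernoff bound, there is a $\gamma\in(0,\delta^2/(4K)]$, independent of $N$ and $\zeta$, with $\Prob(\sigma^2\chi_N^2>V')\le e^{-\gamma N}$. Each step therefore adds at most $5e^{-\gamma N}$ to the probability of exceeding $K$. By rotational invariance, for every $n\le N$ and every real unit vector $u$,
\begin{equation}
\Prob(|Au|^2>K)\le5Ne^{-\gamma N}
\label{eq:tail}
\end{equation}
when $A=G_n(\zeta)$. The same bound holds when $A=W_n$, because $|W_nu|^2$ has the law of $\sigma^2\chi_n^2$ and $K>V'$.

\subsection{The operator norm}

We test the norm on a random vector, a device also used by \citet{sst}. Let $A$ be either of the two matrices above. Let $\lambda$ be the largest eigenvalue of the real positive semidefinite matrix $\operatorname{Re}(A^\dagger A)$, with real unit eigenvector $v$. Then $\|A\|^2\le2\lambda$, and $|Au|^2\ge\lambda(u\cdot v)^2$ for real $u$.

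Take $u=h/|h|$, where $h$ is a standard Gaussian vector independent of $A$, and put $\kappa=\gamma/(\gamma+2)$. The Gaussian tail estimate and Markov's inequality give
\[
\Prob\bigl((u\cdot v)^2\ge\kappa\mid A\bigr)\ge\Prob(h_1^2\ge\gamma N)\,\Prob(h_2^2+\dots+h_n^2\le2N)\ge e^{-\gamma N/2-o(N)}.
\]
Comparing with \eqref{eq:tail}, we find
\[
\Prob(\lambda>K/\kappa)\le5Ne^{-\gamma N/2+o(N)}\to0.
\]
So $\|A\|\le L_0:=\sqrt{2K/\kappa}$ with probability tending to one.

\subsection{The whole disc}

Choose a finite subset of the closed unit disc which comes within $1/(2L_0^2)$ of every point of the disc. Its size does not depend on $N$. With probability tending to one, $\|W_n\|\le L_0$ and $\|G_n(\zeta)\|\le L_0$ for all $\zeta$ in this set. For any $\zeta'$ in the disc, take a nearest such $\zeta$ and write
\[
I-\zeta'W_n=(I-\zeta W_n)\bigl(I-(\zeta'-\zeta)G_n(\zeta)W_n\bigr).
\]
The second factor is within $1/2$ of the identity in norm. Hence $I-\zeta'W_n$ is invertible, and its inverse has norm at most $L=2L_0$. \qed

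\section{Length variance calculations}

\subsection{I.i.d.\ weights}
\label{app:var}

We prove \eqref{eq:T}. The limiting value also appears in work on linear recurrent networks \citep{hs}, and \citet{clark} compute related quantities by a two-site cavity method.

Use \eqref{eq:block} with $n=N-1$ and write $G=G_{N-1}$. By Proposition~\ref{prop:stab}, both $G$ and $G_N$ have norm at most $L$ with probability tending to one. Block inversion gives
\begin{equation}
G_N=\diag(0,G)+\frac{pq^\T}{1-s},\qquad p=(1,Gc),\quad q=(1,G^\T b).
\label{eq:rank}
\end{equation}
The proof of Theorem~\ref{thm:main} shows that $s\to0$ and $|p|^2\to m:=1/(1-V)$ in probability. Since $W^\T$ has the law of $W$, also $|q|^2\to m$. Multiplying $G_Ne_1=p/(1-s)$ by $G_N^\T$, we obtain
\[
G_N^\T G_Ne_1=(0,G^\T Gc)+mq+o_P(1),
\]
with the error measured in norm. The inner product of $(0,G^\T Gc)$ and $q$ is $b^\T GG^\T Gc$. Given $(G,c)$, this is a centered Gaussian of variance at most $\sigma^2\|G\|^6|c|^2$, so it is $o_P(1)$. Therefore
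\begin{equation}
|G_N^\T G_Ne_1|^2=|G^\T Gc|^2+m^3+o_P(1).
\label{eq:Q}
\end{equation}

It remains to replace the two squared norms by traces. If $B$ is symmetric of size at most $N$ and $h$ is an independent standard Gaussian vector, then $h^\T Bh/N$ has conditional mean $\Tr B/N$ and conditional variance at most $2\|B\|^2/N$. Taking $h=c/\sigma$ and $B=(G^\T G)^2$ gives
\[
|G^\T Gc|^2=VT_{N-1}+o_P(1).
\]
By rotational invariance, the law of $|G_N^\T G_Ne_1|^2-T_N$ is unchanged when $e_1$ is replaced by an independent $h/|h|$. Taking $B=(G_N^\T G_N)^2$ and using $|h|^2/N\to1$ gives
\[
|G_N^\T G_Ne_1|^2=T_N+o_P(1).
\]
Finally, by \eqref{eq:rank}, the matrices $(G_N^\T G_N)^2$ and $\diag(0,(G^\T G)^2)$ differ by a matrix of rank at most four. Hence $|T_N-T_{N-1}|\le8L^4/N$ with probability tending to one. Substituting these three estimates into \eqref{eq:Q} proves \eqref{eq:T}, and with it Proposition~\ref{prop:var}. \qed

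\subsection{Orthogonal and GOE weights}
\label{app:normal}

If $W$ is normal, then $T_N$ is the average of $|1-\lambda|^{-4}$ over its eigenvalues $\lambda$. In this subsection only, we use classical results on limiting spectra. All limits are in probability.

Let $W=\sqrt V\,O$, with $O$ Haar orthogonal and $V<1$. The empirical spectrum of $O$ converges weakly to the uniform law on the unit circle \citep{ds}. Parseval's identity then gives
\[
T_N\to\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-\sqrt Ve^{i\theta}|^4}=\sum_{k\ge0}(k+1)^2V^k=\frac{1+V}{(1-V)^3}.
\]

Let $W$ be a GOE matrix with off-diagonal variance $V/N$, where $V<1/4$. Then $\|W\|\to2\sqrt V<1$, and the empirical spectrum converges weakly to the semicircle law with Stieltjes transform $f(t)=(t-\sqrt{t^2-4V})/(2V)$ \citep{agz}. Hence
\[
T_N\to-\frac{f'''(1)}{6}=(1-4V)^{-5/2}.
\]

\end{document}
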